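# Finite-Time State Observers for Almost All GRU Neural Networks under Quantized or Held Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observers used in Model Predictive Control with Gated Recurrent Unit (GRU) models are certified by contraction-type inequalities on the weights, and they converge asymptotically. This paper removes these inequalities for almost all single-layer GRUs with $n$ states, $m$ inputs and $p\ge m$ outputs, provided that the input is quantized or held. If the input takes values in a prescribed countable set, $2n+1$ output samples determine the current state exactly. This number is optimal for $m=p=1$ and $n\geq 2$. If the input is real-valued and held for $m+1$ samples, a finite-time observer exists if and only if no constant input yields two equilibria with the same output or a period-two orbit with constant output. An open set of examples shows that the restrictions on the input cannot simply be dropped. The observer is of moving-horizon type and requires the global solution of a nonconvex problem.

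*Keywords:* Machine Learning, Nonlinear Observers, Generic Observability, Nonlinear Model Predictive Control, Offset-free Tracking

## 1. Introduction

Gated Recurrent Units (GRUs) are a common choice of black-box model for Nonlinear Model Predictive Control (NMPC). Their state has no physical meaning, so it must be estimated from input-output data.

Bonassi et al. (2021b) considered this problem for offset-free tracking. Their main theorem gives norm inequalities under which a GRU augmented with an integrator admits a converging observer. These are closely related to the condition for Incremental Input-to-State Stability ($\delta$ISS) of Bonassi et al. (2021a). Later designs by Bonassi et al. (2024), Schimperna and Magni (2024) and Masero et al. (2024) also rely on $\delta$ISS. Ravasio et al. (2025a,b) avoid open-loop stability for ungated networks, assuming that suitable matrix inequalities are feasible. Conditions on the weights can be far from holding: Bonassi et al. (2021a) report that a GRU trained without their constraint has residuals above 3000, where negative values are required.

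A different line of research proves that observability is generic. Takens (1981) and Aeyels (1981) showed that $2n+1$ samples generically determine the state of an autonomous system, and Stark et al. (2003) treated systems driven by a random sequence. Gauthier and Kupka (1996) and Ammar and Vivalda (2005) obtained results valid for all inputs when there are more outputs than inputs. These theorems perturb the system in a function space, so they do not apply to the finite-dimensional family of GRUs with linear output. For ungated networks, Albertini and Sontag (1994) characterized when each pair of states is distinguished by *some* input, which need not be the one a controller applies.

The aim of this work is to replace the sufficient condition of Bonassi et al. (2021b) with a necessary and sufficient one, and asymptotic convergence with finite-time convergence. We do so for almost all weights and for quantized or held inputs. With quantized inputs no further condition is needed. With held inputs the only obstruction comes from equilibria and period-two orbits. The results cover square systems, including an open set of multistable networks that have no weak detector in the sense of that paper. For arbitrary weights and inputs, and with exact data, the proposed observer can be combined with any earlier one without increasing its error.

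### 1.1 Notation

The transpose of $v$ is $v'$, its Euclidean norm is $\|v\|$, and $\circ$ is the entrywise product. Boldface denotes sequences, and $x^+$ stands for $x(k+1)$ when $x=x(k)$. Superscripts $a$ and $b$ label two trajectories. We write $\sigma(s)=1/(1+e^{-s})$ and $\phi=\tanh$. "Null" and "almost all" refer to Lebesgue measure.

## 2. Model

We consider the single-layer network

$$
\Sigma:\ \begin{cases}
x^+=z\circ x+(1-z)\circ r\\
z=\sigma(W_zu+U_zx+b_z)\\
f=\sigma(W_fu+U_fx+b_f)\\
r=\phi(W_ru+U_r(f\circ x)+b_r)\\
y=U_ox+b_o,
\end{cases}\tag{1}
$$

abbreviated as $x^+=\varphi(x,u)$, $y=\eta(x)$. Here $u\in\mathcal U=[-1,1]^m$ and $y\in\mathbb R^p$, with $p\ge m\geq1$. All trajectories lie in the invariant set $\mathcal X=[-1,1]^n$. The vector $\theta\in\mathbb R^d$ collects all weights and biases.

**Definition 1.** A sequence $\mathbf u=(u(0),\dots,u(N-1))$ is *reconstructing* if any two trajectories driven by $\mathbf u$ with $y^a(k)=y^b(k)$ for $k=0,\dots,N$ satisfy $x^a(N)=x^b(N)$.

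The definition concerns the final state because $\varphi(\cdot,u)$ need not be injective.

**Definition 2.** A triple $(x^a,x^b,u)\in\mathcal X^2\times\mathcal U$ is a *blind steady state* if

$$
x^a\ne x^b,\qquad \eta(x^a)=\eta(x^b),\qquad \{\varphi(x^a,u),\varphi(x^b,u)\}=\{x^a,x^b\}.\tag{2}
$$

Thus $x^a$ and $x^b$ are two equilibria with the same output, or they form a period-two orbit with constant output.

## 3. Control architecture design

We first determine when the state can be recovered in finite time. We then construct the observer and close the loop.

### 3.1 Model augmentation and state observer design

For $m=p$ and a reference $y^0$, the scheme of Magni et al. (2001) adds to (1) the integrator

$$
\xi^+=\xi+y^0-y,\qquad u=v+\xi,\tag{3}
$$

where $v$ is chosen by the controller. The augmented system $\Sigma_a$ has state $x_a=(x,\xi)$ and measured output $y_a=(y,\xi)$. In particular, $u$ is known.

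A *weak detector* of $\Sigma_a$ is a $\mathcal C^1$ recursion $\hat x_a^+=g(\hat x_a,v,y^0,y_a)$ with a Lyapunov function $V_e(x_a,\hat x_a)$. This function lies between two $\mathcal K_\infty$ functions of $\|x_a-\hat x_a\|$ and decreases at each step by at least a third one, whenever $x,\hat x\in\mathcal X$ and $v+\xi,v+\hat\xi\in\mathcal U$. Theorem 2 of Bonassi et al. (2021b) provides a weak detector if a certain $2\times2$ matrix is Schur stable and, for some gains $L_{fy},L_{zy}$ and some $\delta>0$,

$$
\|U_r\|_\infty\Big(\tfrac14\|U_f-L_{fy}U_o\|_\infty+\bar\sigma_f\Big)+\frac{1+\bar\phi_r}{4(1-\bar\sigma_z)}\|U_z-L_{zy}U_o\|_\infty\le1-\delta.\tag{4}
$$

Here $\bar\sigma_\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|_\infty)$ and $\bar\phi_r=\phi(\|[W_r\ U_r\ b_r]\|_\infty)$.

To state our result, fix a countable, possibly empty, set $\mathcal Q\subset[-1,1]$ of input levels, such as the saturation limits or all floating-point numbers. For $k\ge1$, let $m_k$ be the number of channels $j$ with $u_j(k)\notin\mathcal Q\cup\{u_j(k-1)\}$. The *surplus* of $\mathbf u$ is

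$$
s(\mathbf u)=\sum_{k=1}^{N-1}(1-m_k).\tag{5}
$$

All proofs are in the Appendix.

**Theorem 1.** *There is a null set $\mathcal N\subset\mathbb R^d$, depending on $\mathcal Q$, such that the following hold for every $\theta\notin\mathcal N$.*

1. *Every input sequence of length $2n$ with entries in $\mathcal Q$ is reconstructing. So is almost every sequence in $\mathcal U^{2n}$.*
2. *Let $\mathbf u\in\mathcal U^N$ satisfy $s(\mathbf u)\ge2n$, and let two trajectories driven by $\mathbf u$ have the same outputs at times $0,\dots,N$. Then $x^a(N)=x^b(N)$, or $(x^a(k),x^b(k),u(k))$ is a blind steady state for some $k<N$.*
3. *There are finitely many blind steady states, and there are none if $p>m$.*

For $m=1$, the hypothesis of part 2 holds as soon as the input has repeated its previous value $2n$ times, not necessarily consecutively. For general $m$, it holds on every window of length $N=2n(m+1)+1$ if the input is updated once every $m+1$ samples.

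**Corollary 1.** *For $\theta\notin\mathcal N$, the following are equivalent.*

- (a) *$\Sigma$ has no blind steady state.*
- (b) *Every sequence with $s(\mathbf u)\ge2n$ is reconstructing.*
- (c) *Some estimator based on past inputs and outputs has an error converging to zero for every initial state and every constant input.*

Condition (a) is implied by the hypotheses used so far, and Section 4 shows that it is strictly weaker.

**Proposition 1.** *For any weights, each of the following excludes two distinct periodic trajectories with the same input and output, and hence excludes blind steady states: $\delta$ISS of $\Sigma$, inequality (4), and the existence of a weak detector of $\Sigma_a$.*

The observer follows the sliding-window idea of Moraal and Grizzle (1995) and Alessandri et al. (1996). Fix $N$ and let $\tilde x(k)$ be any auxiliary estimate, for instance an open-loop simulation or the estimate of a weak detector. At time $k\ge N$, consider the trajectories of (1) that are driven by the last $N$ inputs and minimize the sum of squared errors on the last $N+1$ outputs. Let $\mathcal B(k)$ be the smallest box containing their final states, and set

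$$
\mathcal O_N:\qquad \hat x(k)=\text{projection of }\tilde x(k)\text{ onto }\mathcal B(k),\qquad \hat\xi(k)=\xi(k).\tag{6}
$$

For $k<N$, set $\hat x=\tilde x$ and $\hat\xi=\xi$.

**Proposition 2.** *For any weights, the following hold.*

1. *With exact data and any input, $|\hat x_j-x_j|\le|\tilde x_j-x_j|$ for all $j$. If the last $N$ inputs are reconstructing, then $\hat x_a=x_a$.*
2. *Let $\mathcal W\subset\mathcal U^N$ be a compact semialgebraic set of reconstructing sequences. There are $C,\gamma>0$ with the following property. If the last $N$ inputs belong to $\mathcal W$, and over that window the true state lies in $\mathcal X$ and satisfies $\|x^+-\varphi(x,u)\|\le\varepsilon$ and $\|y-\eta(x)\|\le\varepsilon$, then $\|\hat x-x\|\le C\varepsilon^\gamma$.*

For finite $\mathcal Q$ and $\theta\notin\mathcal N$, part 2 applies to all sequences of length $2n$ with entries in $\mathcal Q$. Under condition (a), it also applies to $\{\mathbf u\in\mathcal U^N:s(\mathbf u)\ge2n\}$, which is a finite union of polytopes.

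*Remark 1.* The observer (6) stores a window of data, so it is not a weak detector of order $n+p$. The set $\mathcal N$ is not given explicitly. An arbitrarily small random perturbation of the weights, drawn from a density, avoids it with probability one.

### 3.2 MPC control design

Holding the input amounts to move blocking, that is, to imposing $v(k)+\xi(k)=u(k-1)$ between updates. Let $\kappa:\mathcal X\times\mathbb R^p\to\mathcal U$ be a state feedback, such as a blocked NMPC law, evaluated every $m+1$ samples and held in between. Let $x_a^0=(x^0,u^0)$ be an equilibrium with $\eta(x^0)=y^0$ and $\kappa(x_a^0)=u^0$.

**Corollary 2.** *Let $m=p$ and $\theta\notin\mathcal N$, and assume that $\Sigma$ has no blind steady state. Apply $\kappa(\hat x_a)$ to the nominal system $\Sigma_a$, with $N=2n(m+1)+1$ and $\tilde x^+=\varphi(\tilde x,u)$.*

1. *If the state feedback achieves $y\to y^0$ from every initial state, so does the output feedback, for every $\tilde x(0)\in\mathcal X$.*
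2. *Suppose that $\kappa$ is continuous at $x_a^0$ and makes it asymptotically stable. If $(x_a(0),\tilde x(0))$ is close enough to $(x_a^0,x^0)$, then under the output feedback $x_a$ stays in any prescribed neighborhood of $x_a^0$ and converges to $x_a^0$.*

## 4. Examples

We now show that the main features of Theorem 1 cannot be removed. Let $m=p=1$, and let $\beta\in(0.9,1)$ solve $\beta=\phi(2\beta)$. Both families below are GRUs with constant gates and $f=1/2$. The first is

$$
x_j^+=z_jx_j+(1-z_j)\phi(2x_j),\qquad y=\sum_{j=1}^n\mu_jx_j,\tag{7}
$$

where the $z_j\in(0,1)$ are distinct and the $\mu_j$ are nonzero with zero sum. The second is

$$
\begin{aligned}
x_1^+&=\tfrac12x_1+\tfrac12\phi\big(8(u-x_3)+x_2\big), &\qquad x_2^+&=\tfrac12x_2+\tfrac12\phi(2x_2),\\
x_3^+&=\tfrac12x_3+\tfrac12\phi(u), & y&=x_1-\mu x_2.
\end{aligned}\tag{8}
$$

**Proposition 3.** *Each of the following holds on a nonempty open subset of $\mathbb R^d$.*

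1. *Near (7), for any $n\ge2$: no sequence of length $2n-1$ is reconstructing.*
2. *Near (8), for a suitable $\mu$: there is a blind steady state.*
3. *Near (8), for another $\mu$: every constant input has three equilibria and there is no blind steady state, but some period-two input admits two distinct periodic trajectories with the same output.*

Part 1 shows that $2n+1$ output samples are optimal. Part 2 shows that condition (a) is not automatic. The networks in part 3 are not $\delta$ISS, violate (4) for all gains, and have no observer that converges for all inputs. For almost all of them, (6) is nevertheless exact in finite time under quantized or held inputs.

## 5. Conclusions

For almost all single-layer GRUs with $p\ge m$, the state can be recovered in finite time without any stability assumption, provided that the input is quantized, or that it is held and no blind steady state exists. The latter condition is also necessary. We do not know whether the hold length $m+1$ can be reduced when $m>1$. Efficient computation of (6) and the extension to deep networks are also left open.

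## Appendix A. Proofs

### Proof of Theorem 1

If the theorem failed, there would be two indistinguishable trajectories depending analytically on $\theta$. We attach to them an integer $\Phi_k$ that is bounded below (Lemma 1), and we show that the GRU equations force it below this bound (Lemmas 2–4). The integer is a modification of the predimension used in the theory of exponential fields (Zilber, 2005). Bays et al. (2010) likewise use Ax's theorem to study generic parameters.

Write $\operatorname{td}(w/A)$ for the transcendence degree of a tuple or field $w$ over a field $A$. We use three known facts.

**(F1)** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998.) Call a set *definable* if it is described by a first-order formula in real polynomials, $\exp$ and $<$. Definable sets are measurable, and those of positive measure have interior points. An infinite definable subset of $\mathbb R$ contains an interval. If the image of a definable set under a coordinate projection has interior points, the projection has a real-analytic section over some open ball.

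**(F2)** (Ax, 1971, Theorem 3.) Let $\lambda_1,\dots,\lambda_\nu$ be real-analytic on a ball and $\mathbb Q$-linearly independent modulo constants. Then $\operatorname{td}(\lambda,e^\lambda/\mathbb R)\ge\nu+\varrho$, where $\varrho$ is the generic rank of their Jacobian.

**(F3)** Let $A\subset\mathbb F$ be fields of characteristic zero and $w$ a tuple in $\mathbb F$. As $D$ ranges over the derivations of $\mathbb F$ that vanish on $A$, the vectors $Dw$ form an $\mathbb F$-vector space of dimension $\operatorname{td}(w/A)$.

**Families.** A *pattern* of length $N$ declares each $u_j(k)$ to be a specified real number, or equal to $u_j(k-1)$ (for $k\geq1$), or free. Let $m_k$ be the number of free channels at time $k$.

A *family* consists of real-analytic functions $u(k),x^a(k),x^b(k)$ on an open ball $\Omega$. They obey the pattern and (1), and they satisfy $U_ox^a(k)=U_ox^b(k)$ and $x^a(k)\neq x^b(k)$ for $0\le k\le N$. The coordinates of $\Omega$ are $\theta$ and possibly one more, which is then an entry of $(u(0),x^a(0),x^b(0))$. We work in the fraction field $\mathbb F$ of the analytic functions on $\Omega$. Equalities are therefore identities of functions, and the entries of $\theta$ are algebraically independent over $\mathbb R$.

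For each trajectory put $h=f\circ x$ and $\Delta=x^+-x$, and let $\alpha^z,\alpha^f,\alpha^r$ be the arguments of the three activation functions in (1). Set $E_i=e^{\alpha_i^z}=z_i/(1-z_i)$ and $G_i=e^{2\alpha^r_i}$. Then

$$
r_i=x_i^++E_i\Delta_i,\qquad G_i=\frac{1+x_i^++E_i\Delta_i}{1-x_i^+-E_i\Delta_i},\qquad e^{\alpha_i^f}=\frac{h_i}{x_i-h_i}\ \text{ if }x_i\ne0.\tag{A.1}
$$

When $\Delta_i\neq0$, the numerator and the denominator of $G_i$ vanish at different values of $E_i$. This gives the following property.

**(P)** If $\Delta_i\neq0$, then $G_i$, as a rational function of $E_i$, has a zero or a pole at a finite nonzero point.

For $c\in\{a,b\}$ let $I^c=\{i:x_i^c\ne0\}$ at the time considered. Let $\mathsf Z_k$ and $\mathsf R_k$ list the $2n$ entries of $\alpha^z(k)$ and of $\alpha^r(k)$ for the two trajectories. Let $\mathsf F_k$ list the entries $\alpha_i^{f,c}(k)$ with $i\in I^c$. For $1\le k\le N$ define

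$$
\begin{aligned}
\Lambda_k&=\mathbb R+\operatorname{span}_{\mathbb Q}(\mathsf Z_j,\mathsf F_j,\mathsf R_j:\ j<k),\\
A_k&=\mathbb R\big(\theta,\ u(j),x^c(j),h^c(j):\ j<k,\ c=a,b\big),\\
B_k&=A_k\big(x^a(k),x^b(k)\big),\qquad K_k=B_k\big(z^a(j),z^b(j):\ j<k\big).
\end{aligned}
$$

Then $\Lambda_k\subset A_k$, and by (A.1) the exponential of every element of $\Lambda_k$ is algebraic over $K_k$. Finally, set

$$
t_k=\operatorname{td}(B_k/A_k),\qquad \Phi_k=\operatorname{td}(K_k/\mathbb R(\theta))-\dim_{\mathbb Q}(\Lambda_k/\mathbb R)-t_k.
$$

We call step $k$ *frozen* if $x^c(k+1)=x^c(k)$ for both $c$.

**Lemma 1.** *$\Phi_k+t_k\ge\dim\Omega-d\geq0$ and $t_k\le2n-1$.*

*Proof.* Apply (F2) to a basis $\lambda$ of $\Lambda_k$ modulo $\mathbb R$. There are $\dim\Omega-\varrho$ coordinates of $\Omega$ whose differentials are independent modulo those of $\lambda$, and all coordinates lie in $K_k$. Adjoining them to $\mathbb R(\lambda,e^\lambda)$ raises the transcendence degree by $\dim\Omega-\varrho$. Hence $\operatorname{td}(K_k/\mathbb R)\ge\dim_{\mathbb Q}(\Lambda_k/\mathbb R)+\dim\Omega$, which is the first claim. The second follows from $U_o(x^a(k)-x^b(k))=0$. $\square$

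For a list $\alpha$ and a $\mathbb Q$-space $\Lambda\subset\mathbb F$, let $L(\alpha|\Lambda)$ be the orthogonal complement of the space of rational vectors $q$ with $q'\alpha\in\Lambda$. Its dimension is the $\mathbb Q$-rank of $\alpha$ modulo $\Lambda$. If a derivation $D$ vanishes on $\Lambda$, then $D\alpha$ lies in the $\mathbb F$-span of $L(\alpha|\Lambda)$. At step $k$, put

$$
L_f=L(\mathsf F_k|\Lambda_k),\quad L_z=L(\mathsf Z_k|\Lambda_k+\operatorname{span}_{\mathbb Q}\mathsf F_k),\quad L_r=L(\mathsf R_k|\Lambda_k+\operatorname{span}_{\mathbb Q}(\mathsf F_k,\mathsf Z_k)),
$$

and let $\rho_f,\rho_z,\rho_r$ be their dimensions. These add up to $\dim_{\mathbb Q}(\Lambda_{k+1}/\Lambda_k)$.

**Lemma 2.** *For $1\le k<N$, $\Phi_{k+1}\le\Phi_k+m_k$. If equality holds, then step $k$ is frozen or $t_k=m_k=\rho_f=\rho_r=0$.*

*Proof.* Let $H=K_k(u,h^a,h^b,x^{a+},x^{b+})$, so that $K_{k+1}=H(z^a,z^b)$. Define

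$$
\tau_1=\operatorname{td}(u,x^a,x^b/A_k),\qquad\tau_2=\operatorname{td}(h^a,h^b/K_k(u)),\qquad\tau_3=\operatorname{td}(z^a,z^b/H).
$$

Since $B_k\subset K_k$, we have $t_k+\operatorname{td}(u/K_k)\le\tau_1$. Since $A_{k+1}\subset K_k(u,h^a,h^b)$, we have $\operatorname{td}(H/K_k(u,h^a,h^b))\le t_{k+1}$. Therefore

$$
\Phi_{k+1}-\Phi_k\le(\tau_1-\rho_f)+(\tau_2-\rho_r)+(\tau_3-\rho_z).\tag{A.2}
$$

*Step 1: the inequality.* Let $\mathcal V$ be the space of triples $(\dot u,\dot x^a,\dot x^b)$ over $\mathbb F$ such that $\dot u$ is supported on the free channels, $\dot x^c$ is supported on $I^c$, and

$$
\ell:=\big((W_f\dot u+U_f\dot x^c)_{I^c}\big)_{c=a,b}\in\operatorname{span}_{\mathbb F}L_f.
$$

The principal submatrices of $U_f$ are invertible, so $(\dot u,\ell)$ parametrizes $\mathcal V$. Thus $\dim\mathcal V=m_k+\rho_f$, and $\mathcal V$ has a basis with entries in $\mathbb Q(W_f,U_f)$. If $D$ vanishes on $A_k$, then $(Du,Dx^a,Dx^b)\in\mathcal V$. By (F3), $\tau_1\le m_k+\rho_f$.

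If $D$ vanishes on $K_k(u)$, it vanishes on $\Lambda_k$, $\mathsf F_k$ and $\mathsf Z_k$. Hence $(U_rDh^a,U_rDh^b)\in\operatorname{span}_{\mathbb F}L_r$, and $\tau_2\le\rho_r$.

The exponentials of $\Lambda_k+\operatorname{span}_{\mathbb Q}\mathsf F_k$ are algebraic over $H$, so $\tau_3\le\rho_z$. With (A.2), this proves the inequality.

Assume from now on that equality holds, so that all three bounds are attained. Then every element of $\mathcal V$ comes from a derivation vanishing on $A_k$, and hence satisfies $U_o(\dot x^a-\dot x^b)=0$. The entries of $U_o$ are linearly independent over $\mathbb Q(W_f,U_f)$. Applying this to the basis of $\mathcal V$ gives

$$
\dot x^a=\dot x^b\quad\text{on }\mathcal V.\tag{A.3}
$$

*Step 2: $\rho_r=0$.* If $U$ is a square matrix of indeterminates and $l\ne0$ is a rational vector, then $U^{-1}l$ has no zero entry. To see this, specialize $U$ to an invertible matrix that maps the all-ones vector to $l$.

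Suppose that $L_r$ contains a nonzero vector $(l^a,l^b)$, say with $l^a\ne0$. Since $\tau_2=\rho_r$, some $D$ vanishing on $K_k(u)$ satisfies $Dh^c=U_r^{-1}l^c$ for both $c$. Then $D^2h^c=0$, and $Dh_i^a\neq0$ for every $i$. It follows that $I^a=\{1,\dots,n\}$ and $Df_i^a\ne0$.

In particular, $f_i^a$ is transcendental over $K_k$, so $\alpha_i^{f,a}\notin\Lambda_k$. Hence some $\ell\in L_f$ has $\ell^a\ne0$. The element of $\mathcal V$ with parameters $(0,\ell)$ has $\dot x^a=U_f^{-1}\ell^a$, which has no zero entry. By (A.3), $I^b=\{1,\dots,n\}$ as well.

Now (A.3) gives $\ell^a=\ell^b$ for every $\ell\in L_f$. This means that $\alpha_i^{f,b}-\alpha_i^{f,a}\in\Lambda_k$ for all $i$. The exponential $\chi_i$ of this difference therefore satisfies $D\chi_i=0$, and (A.1) yields

$$
h_i^b(x_i^a-h_i^a)=\chi_i\,h_i^a(x_i^b-h_i^b).
$$

Applying $D$ twice gives $(\chi_i-1)\,Dh_i^a\,Dh_i^b=0$. Moreover $D\alpha_i^{f,b}=D\alpha_i^{f,a}\neq0$, so $Dh_i^b\ne0$. Thus $\chi_i=1$ for all $i$, that is, $U_f(x^b-x^a)=0$. This contradicts $x^a\ne x^b$.

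*Step 3: the alternative.* If $\mathcal V=\{0\}$, then $m_k=\rho_f=0$ and $t_k\le\tau_1=0$.

Otherwise, choose a nonzero $(\dot u,\dot x,\dot x)\in\mathcal V$ with entries in $\mathbb Q(W_f,U_f)$, and a derivation $D$ vanishing on $A_k$ that realizes it. This derivation maps $\Lambda_k+\operatorname{span}_{\mathbb Q}\mathsf F_k$ into $\mathbb Q(W_f,U_f)$. On the other hand, $D\alpha_i^{z,c}=(W_z\dot u+U_z\dot x)_i$ does not belong to that field. So every $\alpha_i^{z,c}$ is nonzero modulo $\Lambda_k+\operatorname{span}_{\mathbb Q}\mathsf F_k$.

Fix $i$ and $c$, and extend $\alpha_i^{z,c}$ to a maximal sublist of $\mathsf Z_k$ that is independent modulo that space. Since $\tau_3=\rho_z$, the exponentials of this sublist are algebraically independent over $H$. Since $\rho_r=0$, a positive power of $G_i^c$ equals an element of $H$ times a Laurent monomial in these exponentials. By (P), $\Delta_i^c=0$. As $i$ and $c$ were arbitrary, the step is frozen. $\square$

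In the next two lemmas, quantities without a time argument refer to time $0$. Let $S=\mathbb R(u,x^a,x^b,h^a,h^b)$, let $\bar S$ be its algebraic closure within $\mathbb F$, and write $\theta_\star=[W_\star\ U_\star\ b_\star]$.

**Lemma 3.** *$\Phi_1\le m_0-p$. If equality holds, then:*

- (i) *the entries of $x^a,x^b,h^a,h^b$ are algebraically independent over $\mathbb R$;*
- (ii) *if $\lambda\in\Lambda_1$ and $e^\lambda\in B_1$, then $e^\lambda\in\bar S$;*
- (iii) *the entries of $\theta_z,\theta_f,\theta_r$ are algebraically independent over $\bar S$.*

*Proof.* Put $\iota=|I^a|+|I^b|\le 2n$ and $\zeta=\operatorname{td}(z^a,z^b/B_1)\le2n$. Since $A_1=S(\theta)$,

$$
\Phi_1=\operatorname{td}(S/\mathbb R)+\operatorname{td}(\theta/S)-d+\zeta-\dim_{\mathbb Q}(\Lambda_1/\mathbb R).\tag{A.4}
$$

Suppose first that $h^a\ne h^b$. Let $\nu$ be the number of independent rational relations, modulo $\mathbb R$, among the $4n+\iota$ members of $\mathsf Z_0,\mathsf F_0,\mathsf R_0$. Each relation is an affine equation in $(\theta_z,\theta_f,\theta_r)$ over $S$. In it, a row of $\theta_z$ or $\theta_f$ has a coefficient of the form $q^a(u,x^a,1)+q^b(u,x^b,1)$. A row of $\theta_r$ has the same form with $h$ in place of $x$. In both cases the two vectors are linearly independent over $S$, so the $\nu$ equations are independent.

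The identity $U_o(x^a-x^b)=0$ gives $p$ further independent equations. Thus $\operatorname{td}(\theta/S)\le d-\nu-p$. Also $\operatorname{td}(S/\mathbb R)\le m_0+2\iota$, so (A.4) yields

$$
\Phi_1\le m_0-p+(\iota-2n)+(\zeta-2n)\le m_0-p.
$$

Suppose next that $h^a=h^b$, and discard the duplicate half of $\mathsf R_0$. There remain $3n+\iota$ members, and $\operatorname{td}(S/\mathbb R)\le m_0+\iota+n$. The same count gives $\Phi_1\le m_0-p+\zeta-2n$. Here $r^a=r^b$, so

$$
x_i^{a+}+E_i^a\Delta_i^a=x_i^{b+}+E_i^b\Delta_i^b\qquad\text{for all }i.
$$

If $\zeta=2n$, this forces $\Delta^a=\Delta^b=0$ and $x^a=x^b$, which is false. Hence $\Phi_1<m_0-p$ in this case.

Equality therefore requires $h^a\neq h^b$, $\iota=\zeta=2n$, $\operatorname{td}(S/\mathbb R)=m_0+4n$ and $\operatorname{td}(\theta/S)=d-\nu-p$. This proves (i).

For (ii), write $\lambda$ as a constant plus a rational combination of $\mathsf Z_0,\mathsf F_0,\mathsf R_0$, and clear denominators. The exponentials of $\mathsf F_0$ lie in $S$. So a product of integer powers of the $E_i^c$ and $G_i^c$ lies in $B_1$. The $E_i^c$ are algebraically independent over $B_1$, and $G_i^c$ is a rational function of $E_i^c$ alone. By (P), $G_i^c$ has exponent zero unless $\Delta_i^c=0$, in which case $G_i^c=(1+x_i^c)/(1-x_i^c)\in S$. All the $E_i^c$ then have exponent zero too, which proves (ii).

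Apply this argument to a rational relation modulo $\mathbb R$. It reduces to a multiplicative relation, modulo constants, among the functions $h_i^c/(x_i^c-h_i^c)$ and $(1+x_i^c)/(1-x_i^c)$. By (i) and unique factorization, that relation is trivial. Hence $\nu=0$ and $\operatorname{td}(\theta/S)=d-p$. The $p$ equations involve only $U_o$, so (iii) follows. $\square$

**Lemma 4.** *Suppose that $N\geq2$, $m_1=0$ and $\Phi_2\ge0$. Then step $1$ is frozen or $\{x^a(1),x^b(1)\}=\{x^a,x^b\}$.*

*Proof.* By Lemmas 2 and 3, $0\le\Phi_2\le\Phi_1\le m_0-p\le0$, so equality holds in both lemmas. Assume that step $1$ is not frozen. Then $\rho_f=\rho_r=0$ at that step, that is,

$$
\mathsf F_1\subset\Lambda_1,\qquad\mathsf R_1\subset\Lambda_1+\operatorname{span}_{\mathbb Q}\mathsf Z_1.\tag{A.5}
$$

Since $m_1=0$, the entries of $u(1)$ lie in $S$. By (A.5), $\mathsf R_1\subset B_1$, and so $h^c(1)\in B_1^n$. Whenever $x_i^c(1)\neq0$, (A.1) and Lemma 3(ii) now give

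$$
f_i^c(1)\in\bar S.\tag{A.6}
$$

Let $T=\bar S(\theta_z,\theta_f)$. By Lemma 3(iii), the entries of $\theta_r$ are indeterminates over $T$. Call an element *affine* if it is a polynomial of degree at most one in $\theta_r$ over $T$. All elements of $\Lambda_1$ are affine. Inverting a principal submatrix of $U_f$ in the first inclusion of (A.5) shows that $x^c(1)$ is affine. Hence $\mathsf Z_1$ and $\mathsf R_1$ are affine, and so is $h^c(1)$ by (A.6).

Thus both $h^c(1)$ and $U_rh^c(1)$ are affine. The quadratic part of the latter is $U_r$ times the linear part of the former, so that linear part vanishes. Consequently $h^c(1)$, $x^c(1)$ and $\mathsf Z_1$ have entries in $T$.

By (A.5), $\alpha_1^{r,c}(1)$ is then a rational combination of $\mathsf R_0$ plus an element of $T$. Comparing the coefficients of the first row of $\theta_r$, including the bias, gives

$$
h^c(1)=\tilde q\,h^a+(1-\tilde q)h^b\qquad\text{for some }\tilde q\in\mathbb Q.
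$$

By Lemma 3(i), this vector has no zero entry. Hence neither has $x^c(1)$, and (A.6) gives $x^c(1)\in\bar S^n$. Comparing the coefficients of the first row of $\theta_f$ in the relation $\alpha_1^{f,c}(1)\in\Lambda_1$ now gives

$$
u(1)=u,\qquad x^c(1)=q\,x^a+(1-q)x^b\qquad\text{for some }q\in\mathbb Q.
$$

Therefore $\alpha_1^{f,c}(1)=q\alpha_1^{f,a}+(1-q)\alpha_1^{f,b}$, and by (A.1)

$$
\frac{h_1^c(1)}{x_1^c(1)-h_1^c(1)}=\left(\frac{h_1^a}{x_1^a-h_1^a}\right)^{q}\left(\frac{h_1^b}{x_1^b-h_1^b}\right)^{1-q}.
$$

Raise both sides to a power that clears the denominator of $q$, and regard them as rational functions of the independent variables $x_1^a,x_1^b,h_1^a,h_1^b$. The left side involves at most two distinct irreducible factors. The right side involves four unless $q\in\{0,1\}$. So $x^c(1)\in\{x^a,x^b\}$ for both $c$, and $x^a(1)\neq x^b(1)$ completes the proof. $\square$

**Conclusion of the proof.** We treat the three parts in reverse order.

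*Part 3.* An analytic choice of blind steady states is a family with $N=1$, $m_0=m$ and $t_1=0$. Lemmas 1 and 3 give

$$
0\le\dim\Omega-d\le m-p.\tag{A.7}
$$

If blind steady states exist for a set of weights of positive measure, (F1) provides such a family, so $p=m$.

Suppose that there are infinitely many for a set of weights of positive measure. Then, for a set of weights of positive measure, one fixed entry of $(x^a,x^b,u)$ takes all values in some interval. By Fubini's theorem, the projection onto $\theta$ and that entry has positive measure. Now (F1) provides a family with $\dim\Omega=d+1$, contradicting (A.7).

*Part 2.* Put $s_k=\sum_{j=1}^{k-1}(1-m_j)$, so that $s_1=0$ and $s_N\ge2n$. Let $k_0$ be the last index at which $s_k$ is minimal, and discard the first $k_0-1$ inputs. After this shift, we may assume that $s_k\ge1$ for $2\le k\le N$ and $s_N\ge2n$. In particular, $m_1=0$ and $s_2=1$.

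Declare $u(0)$ free. There are countably many patterns with these properties and with specified values in $\mathcal Q$, so it suffices to treat one. The tuples $(\theta,\mathbf u,x^a(0),x^b(0))$ that follow this pattern and violate the conclusion form a definable set. If its projection onto $\theta$ is not null, (F1) gives a family that never passes through a blind steady state.

No step of this family is frozen, and Lemma 4 gives $\Phi_2\le-1=-s_2$. Suppose that $\Phi_k\le-s_k$ for some $2\le k<N$. Then $t_k\geq s_k>0$ by Lemma 1, so the inequality of Lemma 2 is strict:

$$
\Phi_{k+1}\le\Phi_k+m_k-1\le-s_{k+1}.
$$

By induction $\Phi_N\le-2n<-t_N$, contradicting Lemma 1.

*Part 1.* Fix any $\mathbf u\in\mathcal U^{2n}$, and suppose that it fails to be reconstructing for a set of weights of positive measure. By (F1) there is a family with $m_k=0$ for all $k$, including $k=0$. No step is frozen. Indeed, a frozen step would itself be a family of length one with $t_1=0$ and $\Phi_1\le-p$, contradicting Lemma 1.

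Lemma 3 gives $\Phi_1\le-1$, and the induction above gives $\Phi_{2n}\le-2n$. This again contradicts Lemma 1. So each fixed $\mathbf u$ is reconstructing for almost all $\theta$. A countable union gives the claim for entries in $\mathcal Q$. Fubini's theorem, applied to the definable set of failing pairs $(\theta,\mathbf u)$, gives the claim for almost every $\mathbf u$.

We take $\mathcal N$ to be the union of the null sets found in the three parts. $\blacksquare$

### Proof of Corollary 1

Theorem 1 gives (a) $\Rightarrow$ (b). A constant sequence of length $2n+1$ has surplus $2n$, so (b) $\Rightarrow$ (c). A blind steady state produces two trajectories with identical data and constant positive distance. No estimate converges to both, so (c) $\Rightarrow$ (a). $\blacksquare$

### Proof of Proposition 1

The difference $e=x^a-x^b$ of two such trajectories is periodic and never zero. This contradicts $\delta$ISS, which implies $e\to0$.

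Assume (4). Since $U_oe=0$, we have $U_\star e=(U_\star-L_{\star y}U_o)e$ for $\star\in\{z,f\}$. Write

$$
e^+=z^a\circ e+(z^a-z^b)\circ(x^b-r^b)+(1-z^a)\circ(r^a-r^b).
$$

The Lipschitz constants $1/4$ of $\sigma$ and $1$ of $\phi$ give

$$
\begin{aligned}
|z_j^a-z_j^b|&\le\tfrac14\|U_z-L_{zy}U_o\|_\infty\|e\|_\infty,\\
|r_j^a-r_j^b|&\le\|U_r\|_\infty\big(\tfrac14\|U_f-L_{fy}U_o\|_\infty+\bar\sigma_f\big)\|e\|_\infty.
\end{aligned}
$$

Moreover $|x_j^b-r_j^b|\le1+\bar\phi_r$ and $1-\bar\sigma_z\le1-z_j^a$. Hence $|e_j^+|\le\big(1-\delta(1-z_j^a)\big)\|e\|_\infty$. So $\|e\|_\infty$ decreases strictly, contradicting periodicity.

Finally, assume that a weak detector exists. Give both trajectories the same $\xi$, and set $v=u-\xi$. The decrease condition at zero error forces $g(x_a,v,y^0,y_a)=x_a^+$. Therefore the detector initialized on the second trajectory follows it while the plant follows the first. Then $V_e\ge0$ decreases by a fixed positive amount at every step, which is impossible. $\blacksquare$

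### Proof of Proposition 2

With exact data the true trajectory has zero cost, so $x(k)\in\mathcal B(k)$. Projection onto a box clips each coordinate to an interval that contains the true value. If the window is reconstructing, then $\mathcal B(k)=\{x(k)\}$. This proves part 1.

For part 2, consider the following functions of the initial states and the input on $\mathcal X^2\times\mathcal W$:

$$
J_1=\sum_{j=0}^N\|y^a(j)-y^b(j)\|^2,\qquad J_2=\|x^a(N)-x^b(N)\|^2.
$$

They are analytic, the domain is compact and semialgebraic, and $J_1=0$ implies $J_2=0$. Under these hypotheses the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) gives $J_2\le C_1J_1^\gamma$ for some $C_1>0$ and $\gamma\in(0,1]$.

By Lipschitz continuity, the nominal trajectory starting from the true state $x(k-N)$ stays within $O(\varepsilon)$ of the true trajectory. Its cost is therefore $O(\varepsilon^2)$, and so is the cost of every minimizer. Comparing a minimizer with this nominal trajectory gives $J_1=O(\varepsilon^2)$. Hence every point of $\mathcal B(k)$ is within $O(\varepsilon^\gamma+\varepsilon)$ of $x(k)$. Since $\mathcal X$ is bounded, the claim follows. $\blacksquare$

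### Proof of Corollary 2

Every window of length $N$ has surplus at least $2n$. By Corollary 1 and Proposition 2, $\hat x_a(k)=x_a(k)$ for $k\ge N$. From the first update time $k_1\ge N$ onward, the loop is therefore the state-feedback loop, which proves part 1.

For part 2, recall that $\|\hat x-x\|\le\|\tilde x-x\|$. Together with the continuity of $\varphi$, and of $\kappa$ at $x_a^0$, this keeps $x_a(0),\dots,x_a(k_1)$ arbitrarily close to $x_a^0$ when the initial conditions are close enough. Asymptotic stability of the state-feedback loop then gives the claim. $\blacksquare$

### Proof of Proposition 3

*Part 1.* The points $x^a=(\beta,\dots,\beta)$ and $x^b=0$ are equilibria of (7) with the same output, whatever the input. Their multipliers are $1-(1-z_j)(2\beta^2-1)\in(0,1)$ and $2-z_j\in(1,2)$, and these $2n$ numbers are distinct. The Jacobian of $\big(y^a(k)-y^b(k)\big)_{k=0}^{2n-1}$ with respect to the two initial states is thus a nonsingular Vandermonde matrix with columns scaled by $\pm\mu_j$.

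By the implicit function theorem and the compactness of $\mathcal U^{2n-1}$, these $2n$ differences have a nearby zero for all nearby weights and all inputs. The corresponding final states stay close to $(\beta,\dots,\beta)$ and $0$, so they differ.

*Part 2.* For constant $u$, solving (8) successively for $x_3$, $x_2$ and $x_1$ shows that the twice-iterated map has exactly three fixed points. Here we use that the map for $x_2$ is increasing. They are the equilibria

$$
x_3=\phi(u),\qquad x_2\in\{0,\pm\beta\},\qquad x_1=\phi(\omega(u)+x_2),
$$

where $\omega(u)=8(u-\phi(u))$ satisfies $|\omega(u)|<2$. Their multipliers are $\frac12$, $\frac12$, and either $\frac32$ or $\frac32-\beta^2$, none of which equals $\pm1$. By compactness and the implicit function theorem, for nearby weights the three branches persist and remain the only fixed points of the twice-iterated map.

Let $\psi(\omega)=\big(\phi(\omega+\beta)-\phi(\omega-\beta)\big)/(2\beta)$. This function is even, and its derivative vanishes only at $0$. The outputs on the branches $x_2=\pm\beta$ differ by $2\beta\big(\psi(\omega(u))-\mu\big)$. For $\mu=\psi(\omega(1/2))$, this difference changes sign at $u=1/2$. It therefore has a zero for all nearby weights.

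*Part 3.* The period-two solution of $w^+=\frac12w+\frac12r$ is $\mathbf w=P\mathbf r$, where $P=\frac13\begin{bmatrix}1&2\\2&1\end{bmatrix}$ has eigenvalues $1$ and $-\frac13$. For a period-two input $\mathbf u\in[-1,1]^2$, system (8) has two exponentially stable periodic trajectories, with $x_2=\pm\beta$. Over one period their outputs differ by

$$
2\beta P\big(\psi(\boldsymbol\omega)-\mu\mathbf 1\big),\qquad\boldsymbol\omega=8\big(\mathbf u-P\phi(\mathbf u)\big).
$$

At $\mathbf u=(\frac34,-\frac34)$ we have $\boldsymbol\omega=(\omega^*,-\omega^*)$ with $\omega^*>6$. Choose $\mu=\psi(\omega^*)$, so that the difference vanishes there. Its Jacobian with respect to $\mathbf u$ is the product of $P$, a nonsingular diagonal matrix, and $I-\operatorname{sech}^2(\frac34)P$. It is nonsingular, so the zero persists for nearby weights.

Finally, $\mu<\operatorname{sech}^25<\operatorname{sech}^23$. Hence $x_2\mapsto\phi(\omega(u)+x_2)-\mu x_2$ is strictly increasing on $[-1,1]$ for every $u\in\mathcal U$. The three equilibria therefore have distinct outputs, and by compactness this remains true for nearby weights. So there is no blind steady state. $\blacksquare$
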